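# Reverse Uncertainty Principle for Communication Compression in Every Norm and the Search for the Hardest Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertainty principle for communication compression says that an unbiased compressor on $\mathbb R^d$ with Euclidean variance $\omega$ needs $\frac d2\log_2(1+\frac1\omega)$ bits. Many learning methods measure gradients in other norms, which could be more expensive. We prove that they never are. For every norm, and more generally every convex body, this number of bits is *sufficient* in expectation, up to a logarithmic additive term. The guarantee holds for every input and uses no shared randomness.

The proof rests on a new sharp inequality. Every centered random vector $X\in\mathbb R^d$ belongs to an exchangeable pair $(X,X')$ with $\mathbb E[X'\mid X]=sX$ and mutual information at most $-\frac d2\ln(1-s^2)$, which is the Gaussian value. The limit $s\to0$ yields John's theorem, and the limit $s\to1$ yields the entropic Blaschke–Santaló inequality. We also obtain sharp bounds for the Cramér transform and for entropic optimal transport.

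## 1 Introduction

A compressor in distributed learning is judged by the bits it sends and by the factor by which it slows down training. Safaryan, Shulgin and Richtárik [23] quantified this trade-off. Their uncertainty principle (UP) for an unbiased compressor with $b$ bits and Euclidean variance $\omega$ reads

$$\frac{\omega}{\omega+1}\,4^{b/d}\ge1,\qquad\text{that is,}\qquad b\ \ge\ b(\omega):=\frac d2\log_2\Big(1+\frac1\omega\Big).\tag{1}$$

They called for a search for optimal compressors. In the Euclidean norm, coverings of the sphere attain the UP up to lower-order terms [1]. This paper concerns all other geometries.

### 1.1 Compression beyond the Euclidean norm

For an unbiased operator, Euclidean variance $\omega$ is equivalent to $\mathbb E\|\mathcal C(x)\|^2\le(1+\omega)\|x\|^2$. This second form makes sense in any norm, and it is the one that stochastic mirror descent uses: the iteration bound is multiplied by $1+\omega$ [22]. Compression for $\ell_p$ norms was studied in [19].

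A general norm has no useful symmetries. Passing to the nearest Euclidean norm can multiply $1+\omega$ by $d$. So how many bits does the hardest norm require?

### 1.2 Compression with polytopes

Let $K$ be the set of possible inputs and put $s=(1+\omega)^{-1/2}$. A polytope $P$ with $sK\subset P\subset K$ gives a compressor: write $sx$ as the mean of a random vertex of $P$ and send that vertex. Results on polytope approximation therefore give upper bounds, which Table 1 collects.

**Table 1.** Bits sufficient for the factor $1+\omega$, omitting logarithmic additive terms. The first four rows have fixed length. The last row bounds the expected length on the worst input.

| Method | Bodies | Large $\omega$ | Small $\omega$ |
|---|---|---|---|
| John [16] | symmetric | $O(\log d)$ at $\omega=d-1$ | – |
| Barvinok [4] | symmetric | $O(\frac d\omega\log\omega)$ | $\frac d2\log_2\frac1\omega+O(d\log\log\frac1\omega)$ |
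| Naszódi [20] | all | $O(d/\sqrt\omega)$ | $d\log_2\frac1\omega+O(d)$ |
| Naszódi, Nazarov, Ryabogin [21] | all | – | $\frac d2\log_2\frac1\omega+O(d)$ |
| **Theorem 1 (new)** | **all** | $\frac d2\log_2(1+\frac1\omega)$ | $\frac d2\log_2(1+\frac1\omega)$ |

Another close result is the comparison of weak and strong moments by Latała and Nayar [17]. Combined with minimax and coding steps like those of Section 4, it leads to the order $d/\omega$ for symmetric bodies and large $\omega$. It gives neither the sharp constant nor the non-symmetric case.

### 1.3 Contributions

**Reverse Uncertainty Principle.** Every convex body admits an unbiased compressor using $b(\omega)$ expected bits plus a logarithmic term (Theorem 1). The Euclidean ball requires $(1-\frac1d)b(\omega)$ bits even with shared randomness (Theorem 2). Hence (1) is the minimax rate over all geometries, including the leading constant.

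**Gaussian extremality.** Among all sources, the Gaussian one needs the most information to be reproduced without bias by a rescaled copy of itself (Theorem 4). No density, symmetry or log-concavity is assumed.

**Consequences.** Theorem 4 contains two classical theorems of convex geometry as its endpoints. It also gives sharp inequalities for large deviations and entropic transport (Section 5). In every norm, mirror descent needs asymptotically fewer than $0.73$ bits per coordinate for each uncompressed step it replaces (Section 6).

The results have two limitations. They are existence theorems, and no efficient encoder is claimed. They also bound the expected message length, which cannot be replaced by a fixed length (Theorem 3).

## 2 Reverse uncertainty principle for compression operators

Relative entropy $D(\cdot\|\cdot)$, mutual information $I$ and differential entropy $h$ are measured in nats, and $|\cdot|$ is the Euclidean norm. Throughout,

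$$s=\frac1{\sqrt{1+\omega}},\qquad \beta(s)=-\frac d2\ln(1-s^2)=b(\omega)\ln2 .$$

### 2.1 The upper bound

**Definition 1 (Unbiased compressions of a body).** Let $K\subset\mathbb R^d$ be a convex body and $\omega>0$. The class $\mathbb U_K(\omega)$ consists of the randomized maps $\mathcal C\colon K\to\mathbb R^d$ for which there is a center $c\in K$ such that, for all $x\in K$,

$$\mathbb E[\mathcal C(x)]=x,\qquad \mathcal C(x)\in c+\sqrt{1+\omega}\,(K-c)\quad\text{almost surely}.$$

**Definition 2 (Bits).** The operator $\mathcal C$ *uses $B$ bits* if it is a randomized encoder into a prefix-free set of binary words followed by a deterministic decoder, and the expected word length is at most $B$ for every $x\in K$.

This is the average-case measure of communication used in [1].

**Theorem 1.** *There is an absolute constant $C$ such that, for every convex body $K\subset\mathbb R^d$ and every $\omega>0$, some $\mathcal C\in\mathbb U_K(\omega)$ uses*

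$$b(\omega)+4\log_2\big(b(\omega)+2\big)+\log_2d+C$$

*bits. If $K=-K$, one can take $c=0$.*

Suppose $K$ is the unit ball of a norm. As in [23], send the scalar $\|x\|$ separately and compress $x/\|x\|$. This gives an unbiased operator on $\mathbb R^d$ with $\|\mathcal C(x)\|^2\le(1+\omega)\|x\|^2$ for every realization.

### 2.2 Tightness

The bound (1) was stated for fixed-length messages. It persists, with $d-1$ in place of $d$, in a much more generous model.

**Theorem 2.** *Let $K$ be the Euclidean unit ball and $d\ge2$. Every $\mathcal C\in\mathbb U_K(\omega)$ needs at least $(1-\frac1d)\,b(\omega)$ bits, even if the encoder and decoder share unlimited randomness. The same holds for every unbiased $\mathcal C$ with $\mathbb E|\mathcal C(x)-x|^2\le\omega$ on the unit sphere.*

For $\omega\ge d^{-O(1)}$, the two theorems determine the cost of the hardest convex body to be $b(\omega)\pm O(\log d)$.

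### 2.3 Variable length is necessary

**Theorem 3.** *Let $J=\lceil3/s\rceil$, $n\ge2$ and $d=J(n+1)-1$. There is a convex body $K\subset\mathbb R^d$ such that every $\mathcal C\in\mathbb U_K(\omega)$ takes at least $e^{n/8}$ different values.*

Fixed-length messages can thus need $\Omega(d/\sqrt{1+\omega})$ bits, whereas $b(\omega)=O(d/\omega)$.

**Remark 1.** For symmetric bodies, a fixed-length version would solve a well-known problem on spherical codes. Let $u_1,\dots,u_M$ be spanning unit vectors with $|\langle u_i,u_j\rangle|\le\varepsilon<s$ for $i\ne j$, and let $K=\operatorname{conv}(\pm u_i)$. A point $y\in K$ satisfies $\langle y,u_i\rangle\ge s$ for at most $1/(s-\varepsilon)$ indices. So at least $(s-\varepsilon)M$ codewords are needed. A fixed-length Theorem 1 would give $M\le(1-\varepsilon^2)^{-d/2}e^{o(d)}$, meaning that random codes have the optimal exponent.

## 3 Compression with exchangeable pairs

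We first suppose that the input is random with a known law, and measure the cost by mutual information.

### 3.1 The Gaussian source is the hardest

**Theorem 4.** *Let $X\in\mathbb R^d$ be an integrable random vector with mean $m$, and let $0<s<1$. There is an exchangeable pair $(X,X')$ such that*

$$\mathbb E[X'\mid X]=m+s(X-m),\qquad I(X;X')\le-\frac d2\ln(1-s^2).\tag{2}$$

*If $X$ is a nondegenerate Gaussian vector, no such pair has smaller mutual information.*

For $m=0$, the vector $\mathcal C(X)=X'/s$ is an unbiased estimate of $X$ with exactly the law of $\sqrt{1+\omega}\,X$. One channel therefore serves all norms at once. Pairs with linear regression are familiar from Stein's method [24], and compression that preserves the law of the source is studied in [5].

### 3.2 Construction of the pair

Suppose $X$ takes the values $x_1,\dots,x_n$. For a probability vector $p$, put

$$a=\sum_ip_ix_i,\qquad A=\sum_ip_i(x_i-a)(x_i-a)^\top,\qquad u_i=(A^{+})^{1/2}(x_i-a),$$

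where $A^+$ is the pseudoinverse. Starting from the law of $X$, run

$$dp_i=p_i\,\langle u_i,dB_t\rangle\tag{3}$$

until time $T=-\ln(1-s)$, where $B$ is a standard Brownian motion in $\mathbb R^d$. Then draw $X$ and $X'$ independently from $p(T)$.

The process (3) is Eldan's stochastic localization [10]. Two samples from a localized measure define the Markov chains of Chen and Eldan [6]. The information that a localization reveals about one sample is well understood [9, 11]. Here it is at most $dT/2=-\frac d2\ln(1-s)$, which has order $ds$ for small $s$ rather than $ds^2$.

The new step is a *lower* bound on the information revealed about both samples together. With $F$ denoting the path of the process,

$$I(X;X')=I(X;F)+I(X';F)-I(X,X';F).$$

At every time the correlation between the two samples is known exactly. The Cauchy–Schwarz inequality then bounds the last term from below, with no loss in the Gaussian case.

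## 4 From sources to codebooks

A minimax argument removes the assumption that the law of the input is known.

**Theorem 5.** *For every convex body $K\subset\mathbb R^d$ and $0<s<1$, there are a point $c\in K$ and a probability measure $\mu$ on $K$ such that*

$$\ln\int e^{\langle\theta,y\rangle}\,d\mu(y)\ \ge\ \langle\theta,z\rangle-\beta(s)\qquad\text{for all }\theta\in\mathbb R^d,\ z\in c+s(K-c).\tag{4}$$

*If $K=-K$, one can take $c=0$ and $\mu$ symmetric.*

With shared randomness, such a reference measure can be turned into a code by rejection sampling [14]. To avoid shared randomness we use $\varepsilon$-nets at all scales. Naszódi [20] used them at a single scale.

**Theorem 6 (Haussler and Welzl [15]).** *There is an absolute constant $C_0$ with the following property. For every probability measure $\mu$ on $\mathbb R^d$ and every integer $k\ge1$, some set $N_k\subset\operatorname{supp}\mu$ of at most $C_0\,d\,k\,2^k$ points meets every closed halfspace of measure at least $2^{-k}$.*

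The compressor of Theorem 1 is built as follows.

1. Take $c,\mu$ from Theorem 5 and the sets $N_1,N_2,\dots$ from Theorem 6.
2. Given $x\in K$, choose a random pair $(k,y)$ with $y\in N_k$ and $\mathbb E[y]=c+s(x-c)$, making $\mathbb E[k]$ as small as possible.
3. Send $k$, followed by the position of $y$ in $N_k$.
4. Decode to $c+(y-c)/s$.

## 5 Consequences in convex geometry and probability

### 5.1 The two endpoints

The next two statements are known. They are the low-rate and high-rate limits of (2).

**Corollary 7.**

*(i) For every symmetric convex body $K\subset\mathbb R^d$ there is an ellipsoid $\mathcal E$ with $\mathcal E\subset K\subset\sqrt d\,\mathcal E$.*

*(ii) Let $X$ be centered, with finite second moment and finite differential entropy. Let $Y=\nabla\psi(X)$, where $\psi\in C^2$ and $\delta I\preceq\nabla^2\psi\preceq\delta^{-1}I$ for some $\delta>0$. Then*

$$h(X)+h(Y)\le d\,\ln\frac{2\pi e\,\mathbb E\langle X,Y\rangle}{d}.$$

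Part (i) is John's theorem [16]. Part (ii) is Fathi's symmetrized Talagrand inequality [12] for regular transport maps, which is the entropic form of the Blaschke–Santaló inequality. Courtade, Fathi and Mikulincer [7] gave a different stochastic proof of it.

### 5.2 The Cramér transform

Let $\Lambda^*(z)=\sup_\theta\big(\langle\theta,z\rangle-\ln\mathbb Ee^{\langle\theta,X\rangle}\big)$ be the large deviation rate function of $X$.

**Theorem 8.** *Let $X\in\mathbb R^d$ be integrable and centered, and let $0<s<1$. Then $\mathbb E\,\Lambda^*(sX)\le\beta(s)$. If $X$ is symmetric, then moreover*

$$\mathbb E\,e^{\Lambda^*(sX)}\le(1-s^2)^{-d/2},$$

*with equality for nondegenerate Gaussian vectors.*

This is an exponential counterpart, with the optimal constant, of the moment inequality in [17].

### 5.3 Entropic optimal transport

For probability measures $\nu_1,\nu_2$ with finite second moments, let

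$$\mathrm{OT}_\varepsilon=\inf\Big(\tfrac12\mathbb E|X-Y|^2+\varepsilon I(X;Y)\Big),\qquad W=\max\,\mathbb E\langle X-\mathbb EX,\,Y-\mathbb EY\rangle,$$

both taken over couplings of $\nu_1$ and $\nu_2$. The unregularized cost is $\mathrm{OT}_0$.

**Theorem 9.** *For all such $\nu_1,\nu_2$ and all $\varepsilon>0$,*

$$\mathrm{OT}_\varepsilon-\mathrm{OT}_0\le\min_{0\le s<1}\Big((1-s)W-\frac{\varepsilon d}2\ln(1-s^2)\Big).$$

*Equality holds for every $\varepsilon$ when both measures are isotropic Gaussians.*

Bounds of the form $\frac d2\varepsilon\ln\frac1\varepsilon+O(\varepsilon)$ appear in [8, 18]. A sharp inequality with one Gaussian marginal, in terms of the entropy of the other, is in [2]. Theorem 9 identifies the exact worst case for a given $W$, with no regularity assumption.

## 6 Compressed learning in an arbitrary norm

Consider minimizing a convex function over a compact convex set. Assume that unbiased stochastic subgradients satisfy $\|g\|_*\le G$. Assume also that the mirror map is $1$-strongly convex in $\|\cdot\|$, and that its Bregman divergence from the starting point to a minimizer is at most $R^2$.

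Stochastic mirror descent has expected error at most $RG\sqrt{2/N}$ after $N$ steps [22]. So $N_0=\lceil2R^2G^2/\varepsilon^2\rceil$ uncompressed steps reach accuracy $\varepsilon$.

**Corollary 10.** *For every norm on $\mathbb R^d$, $d\ge2$, the same accuracy is reached with expected total gradient communication of at most*

$$N_0\Big(\frac d{2\ln2}+O(\sqrt d\,\log d)\Big)\ \text{bits},$$

*where the implied constant is absolute.*

The constant $1/(2\ln2)\approx0.7213$ is optimal for the product of $1+\omega$ and the number of bits. This follows from Theorem 2, because $(1+\omega)\ln(1+\frac1\omega)\ge1$.

# Appendix

The logical order is Theorem 4, then Theorem 5, then Theorem 1. We repeatedly use the Gibbs inequality: if a probability measure $P$ has mean $z$, then for every probability measure $\mu$ and every $\theta$,

$$\langle\theta,z\rangle-\ln\int e^{\langle\theta,y\rangle}d\mu(y)\le D(P\|\mu).\tag{5}$$

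## A Proofs for Section 2

### A.1 Proof of Theorem 1: Reverse UP

Write $b=b(\omega)$, and take $c,\mu,N_k$ as in Section 4. A *codeword* is a pair $(k,y)$ with $y\in N_k$. Define

$$g(z)=\inf\{\mathbb E[k]:\ (k,y)\text{ is a random codeword with }\mathbb E[y]=z\}.$$

Each $N_k$ is finite, so the distributions with $\mathbb E[k]\le L$ form a compact subset of $\ell_1$. The mean $\mathbb E[y]$ is continuous on this set because $K$ is bounded. Hence $g$ is proper, convex and lower semicontinuous, and the infimum is attained when finite. By the Fenchel–Moreau theorem,

$$g(z)=\sup_\theta\big(\langle\theta,z\rangle-g^*(\theta)\big),\qquad g^*(\theta)=\sup_{k\ge1,\ y\in N_k}\big(\langle\theta,y\rangle-k\big).$$

Fix $\theta$ and put $Z(y)=\langle\theta,y\rangle-g^*(\theta)$. The set $\{Z>k\}$ contains no point of $N_k$. It is empty or an increasing union of closed halfspaces, so $\mu(Z>k)\le2^{-k}$ for all $k\ge1$. For $0<\gamma<1$ this gives

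$$\int2^{\gamma Z}d\mu\le\sum_{k\ge1}2^{\gamma k}\,2^{-(k-1)}=\frac2{2^{1-\gamma}-1}\le\frac3{1-\gamma}.$$

Let $z\in c+s(K-c)$. Applying (4) to the vector $(\gamma\ln2)\theta$, we obtain

$$\gamma\big(\langle\theta,z\rangle-g^*(\theta)\big)\le b+\log_2\frac3{1-\gamma}.$$

Choose $\gamma=\frac{b+1}{b+2}$ and take the supremum over $\theta$:

$$g(z)\le\Big(1+\frac1{b+1}\Big)\big(b+\log_2(3b+6)\big)\le b+\log_2(b+2)+6=:L.$$

So step 2 of the construction is possible for every $x\in K$, with $\mathbb E[k]\le L$. The decoded vector $c+(y-c)/s$ has mean $x$ and lies in $c+\sqrt{1+\omega}\,(K-c)$. The admissible distributions form a compact-valued map of $x$ with closed graph, so the encoder can be chosen measurable.

Encode $k$ by the Elias gamma code and $y$ by $\lceil\log_2|N_k|\rceil$ further bits. This code is prefix-free, and the word has length at most $k+3\log_2k+\log_2d+O(1)$. By Jensen's inequality, the expected length is at most $L+3\log_2L+\log_2d+O(1)$. Since $L\le4(b+2)$, the theorem follows. ∎

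### A.2 Proof of Theorem 2: Lower bound for the ball

Let $X$ be uniform on the unit sphere. Put $Y=c+s(\mathcal C(X)-c)$ in the first case of the theorem and $Y=s\,\mathcal C(X)$ in the second. In both cases $\mathbb E\langle X,Y\rangle=s$ and $\mathbb E|Y|^2\le1$. By Cauchy–Schwarz, $V=\mathbb E[X\mid Y]$ satisfies $\mathbb E|V|^2\ge s^2$.

Let $\ell(t)=\ln\mathbb Ee^{tX_1}$ and $\rho=\ell'$, an increasing bijection from $[0,\infty)$ to $[0,1)$. The radial function $\theta\mapsto\mathbb Ee^{\langle\theta,X\rangle}$ equals its own Laplacian. Therefore

$$\rho'+\rho^2+\frac{d-1}t\,\rho=1 .$$

Since $\rho'\ge0$, we get $t\ge(d-1)\rho/(1-\rho^2)$. The derivative of the Legendre transform $\ell^*$ is the inverse function of $\rho$. Integrating gives $\ell^*(v)\ge-\frac{d-1}2\ln(1-v^2)$.

Apply (5) to the conditional law of $X$ given $Y$, and then use Jensen's inequality:

$$I(X;Y)\ge\mathbb E\,\ell^*(|V|)\ge-\frac{d-1}2\ln\big(1-\mathbb E|V|^2\big)\ge\Big(1-\frac1d\Big)\beta(s).$$

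Let $M$ be the message and $S$ the shared randomness, which is independent of $X$. The code is prefix-free for each value of $S$. So $\ln2$ times the expected length is at least

$$H(M\mid S)\ge I(X;M\mid S)=I(X;M,S)\ge I(X;Y).\qquad∎$$

### A.3 Proof of Theorem 3: Fixed-length messages

Let

$$K=\Big\{(w_j,z_j)_{j=1}^J:\ z_j\in\mathbb R^n,\ |z_j|\le w_j,\ \sum_jw_j=1\Big\},$$

a convex body in an affine space of dimension $J(n+1)-1$. Let $\mathcal C\in\mathbb U_K(\omega)$ have center $c$, and put $Y=c+s(\mathcal C(x)-c)\in K$. Fix an index $j$ for which the coordinate $w_j$ of $c$ is at most $1/J$.

For a unit vector $u\in\mathbb R^n$, consider the linear function $\varphi_u=\langle u,z_j\rangle-w_j/2$. It satisfies $\varphi_u(c)\ge-\frac3{2J}\ge-\frac s2$. Take the input $x$ with $w_j=1$ and $z_j=u$. Then

$$\mathbb E\,\varphi_u(Y)=\frac s2+(1-s)\varphi_u(c)>0 .$$

So some possible value of $Y$ has $\langle u,z_j\rangle>w_j/2\ge|z_j|/2$. For a fixed value of $Y$, the vectors $u$ with this property have spherical measure at most $e^{-n/8}$ [3, Lemma 2.2]. At least $e^{n/8}$ values are therefore needed. ∎

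## B Proof for Section 3

We prove Theorem 4. In B.1–B.3, $X$ takes finitely many values $x_1,\dots,x_n$.

### B.1 The process

Use the notation of Section 3.2, and let $r=\operatorname{rank}A\le d$. If $p_i>0$, then $x_i-a$ lies in the range of $A$. Hence

$$\sum_ip_iu_i=0,\qquad\sum_ip_i|u_i|^2=r,\qquad p_i\,A^{1/2}u_i=p_i(x_i-a).\tag{6}$$

On the relative interior of a face of the probability simplex, the range of $A$ is constant. The coefficients $p_iu_i$ are therefore smooth there, and by (6) they are bounded by $\sqrt d$.

Thus (3) has a strong solution until it leaves the open face. If this happens in finite time, boundedness of the coefficients gives a limit in a smaller face, and we restart from there. After at most $n-1$ restarts, the solution is defined for all times. It is a continuous martingale in the simplex, adapted to the Brownian filtration $(\mathcal F_t)$.

With $T=-\ln(1-s)$, define for $0\le t\le T$

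$$q_{ij}(t)=\mathbb E\big[p_i(T)p_j(T)\mid\mathcal F_t\big],\qquad s_t=1-e^{-(T-t)} .$$

The matrix $q(t)$ is a symmetric probability distribution whose two marginals are $p(t)$. Our pair $(X,X')$ has law $q(0)$, so it is exchangeable with the correct marginals. Note that $s_0=s$ and $s_T=0$.

### B.2 Linear regression

From (3), $da=A^{1/2}dB_t$. By Itô's product rule and (6), the drift of $p_i(x_i-a)$ is

$$-p_i\,A^{1/2}u_i\,dt=-p_i(x_i-a)\,dt .$$

So $e^tp_i(x_i-a)$ is a local martingale. It is bounded on $[0,T]$, hence a martingale. Consequently

$$\sum_jq_{ij}(t)(x_i-x_j)=\mathbb E\big[p_i(T)(x_i-a(T))\mid\mathcal F_t\big]=(1-s_t)\,p_i(t)\,(x_i-a(t)).$$

Suppressing the argument $t$, this rearranges to

$$\sum_jq_{ij}\,(x_j-a)=s_t\,p_i\,(x_i-a).\tag{7}$$

At $t=0$, this is the regression identity in (2).

At a general time, multiply (7) by $(A^+)^{1/2}$, take the inner product with $u_i$, and sum over $i$. This gives $\sum_{i,j}q_{ij}\langle u_i,u_j\rangle=s_t\,r$, and therefore

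$$\sum_{i,j}q_{ij}\,|u_i+u_j|^2=2r\,(1+s_t).\tag{8}$$

### B.3 Mutual information

Let $M$ be a $[0,1]$-valued martingale with $dM=\langle\sigma,dB_t\rangle$. Then

$$\mathbb E[M_T\ln M_T]-M_0\ln M_0=\frac12\,\mathbb E\int_0^T\frac{|\sigma|^2}{M}\,dt,\tag{9}$$

with the convention $0/0=0$. To see this, apply Itô's formula to $(M+\eta)\ln(M+\eta)$ and let $\eta\downarrow0$, using monotone convergence on the right. The left side is finite, so $\sigma=0$ almost everywhere on $\{M=0\}$.

By the martingale representation theorem, $dq_{ij}=\langle\sigma_{ij},dB_t\rangle$ for some adapted vectors $\sigma_{ij}$. Both marginals of $q$ equal $p$, so almost everywhere

$$\sum_j\sigma_{ij}=p_iu_i,\qquad\sum_i\sigma_{ij}=p_ju_j .$$

By (6), it follows that $\sum_{i,j}\langle\sigma_{ij},u_i+u_j\rangle=2r$. The Cauchy–Schwarz inequality and (8) give

$$4r^2\le2r\,(1+s_t)\sum_{i,j}\frac{|\sigma_{ij}|^2}{q_{ij}},\qquad\text{hence}\qquad\frac12\sum_{i,j}\frac{|\sigma_{ij}|^2}{q_{ij}}\ge\frac r{1+s_t}.\tag{10}$$

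Put $\mathcal I_t=\sum_{i,j}q_{ij}\ln q_{ij}-2\sum_ip_i\ln p_i$. Then $\mathcal I_0=I(X;X')$. Also $\mathcal I_T=0$, because $q(T)$ is a product measure. Apply (9) to every $q_{ij}$ and every $p_i$, and use (6) and (10):

$$I(X;X')=\mathbb E\int_0^T\Big(r-\frac12\sum_{i,j}\frac{|\sigma_{ij}|^2}{q_{ij}}\Big)dt\le\mathbb E\int_0^T\frac{r\,s_t}{1+s_t}\,dt .$$

Finally, use $r\le d$ and substitute $v=s_t$, so that $dv=-(1-v)\,dt$:

$$I(X;X')\le d\int_0^s\frac{v}{1-v^2}\,dv=-\frac d2\ln(1-s^2).$$

### B.4 General sources and sharpness

Let $X$ be integrable, and assume $m=0$ after a translation. Let $X_N$ be its conditional expectations along increasing finite partitions that generate the Borel sets. These are centered, take finitely many values, and converge to $X$ in $L^1$.

The pairs $(X_N,X_N')$ constructed above form a tight family. Let $(X,X')$ be a weak limit along a subsequence. It is exchangeable and has the correct marginals. Relative entropy is jointly weakly lower semicontinuous, so $I(X;X')\le\beta(s)$.

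For bounded continuous $f$, we have $\mathbb E[(X_N'-sX_N)f(X_N)]=0$. This identity passes to the limit by uniform integrability. Hence $\mathbb E[X'\mid X]=sX$.

For sharpness, we may assume by affine invariance that $X$ is standard Gaussian. If $X'$ is also standard Gaussian and $\mathbb E\langle X,X'\rangle=sd$, then $\mathbb E|X'-sX|^2=d(1-s^2)$. Gaussian vectors maximize entropy for a given second moment, so

$$I(X;X')\ge h(X')-h(X'-sX)\ge\beta(s).\tag{11}$$

This proves Theorem 4. ∎

## C Proof for Section 4

We prove Theorem 5. Fix a finite set $S=\{x_1,\dots,x_n\}\subset K$. Let $\mathcal Q$ be the set of pairs $(c,Q)$ where $c\in K$ and $Q$ is a stochastic $n\times n$ matrix satisfying

$$\sum_jQ_{ij}x_j=c+s(x_i-c)\qquad\text{for all }i.$$

This set is convex and compact. Let $I(p,Q)$ be the mutual information of the channel $Q$ under the input law $p$. It is continuous, concave in $p$ and convex in $Q$.

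If $p$ has full support, Theorem 4 provides $(c,Q)\in\mathcal Q$ with $I(p,Q)\le\beta(s)$, where $c$ is the mean of $p$. By continuity, $\min_{\mathcal Q}I(p,Q)\le\beta(s)$ for every $p$. The minimax theorem then gives one pair $(c,Q)$ with $\max_pI(p,Q)\le\beta(s)$.

Let $\mu$ be the output law for a maximizing $p$. Every row $Q_i$ satisfies $D(Q_i\|\mu)\le\max_pI(p,Q)$ [13, Theorem 4.5.1]. By (5), inequality (4) holds for all $z=c+s(x_i-c)$.

Now let $S$ increase to a dense subset of $K$. Pass to a subsequence along which $c$ converges and $\mu$ converges weakly. For each $\theta$, both sides of (4) converge. So (4) holds on a dense subset of $c+s(K-c)$, and by continuity on all of it.

If $K=-K$, average (4) for $(\theta,\,c+s(x-c))$ and for $(-\theta,\,c+s(-x-c))$. The terms containing $c$ cancel. By concavity of the logarithm, the symmetrization of $\mu$ satisfies (4) with center $0$. ∎

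## D Proofs for Sections 5 and 6

### D.1 Proof of Corollary 7: The two endpoints

**(i)** Let $\mu_s$ be the symmetric measure of Theorem 5, let $\Sigma_s$ be its covariance, and let $h_K$ be the support function of $K$. Take $\eta$ with $h_K(\eta)=1$. Apply (4) with $\theta=sd\,\eta$ and the maximizing $z\in sK$. Since $|\langle\eta,y\rangle|\le1$ on $K$, as $s\to0$ we get

$$\frac{s^2d^2}2\,\eta^\top\Sigma_s\eta+O(s^4)\ge s^2d-\frac{s^2d}2 .$$

Any limit point $\Sigma$ of $\Sigma_s$ therefore satisfies $h_K(\eta)^2/d\le\eta^\top\Sigma\eta\le h_K(\eta)^2$ for all $\eta$. Take $\mathcal E$ to be the ellipsoid with support function $(\eta^\top\Sigma\eta)^{1/2}$.

**(ii)** Let $w=\mathbb E\langle X,Y\rangle$, which is positive by strong convexity and centering. Put

$$\Delta(x',x)=\psi(x')-\psi(x)-\langle\nabla\psi(x),x'-x\rangle,\qquad Z_\lambda(x)=\int e^{-\lambda\Delta(x',x)}dx'.$$

For the pair of Theorem 4, $\mathbb E\,\Delta(X',X)=(1-s)w$. Compare the conditional law of $X'$ given $X=x$ with the density $e^{-\lambda\Delta(\cdot,x)}/Z_\lambda(x)$. This gives

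$$h(X)=I(X;X')+h(X'\mid X)\le\beta(s)+\lambda(1-s)w+\mathbb E\ln Z_\lambda(X).$$

With $\lambda=\frac d{2(1-s)w}$, the bound becomes

$$h(X)\le\frac d2\ln\frac{2e\,w}{d(1+s)}+\mathbb E\ln\big(\lambda^{d/2}Z_\lambda(X)\big).$$

Let $s\to1$, so that $\lambda\to\infty$. The quantity $\lambda^{d/2}Z_\lambda(x)$ lies between $(2\pi\delta)^{d/2}$ and $(2\pi/\delta)^{d/2}$. By Laplace's method it converges to $(2\pi)^{d/2}(\det\nabla^2\psi(x))^{-1/2}$. Bounded convergence yields

$$2h(X)+\mathbb E\ln\det\nabla^2\psi(X)\le d\ln\frac{2\pi e\,w}d .$$

By the change of variables formula, the left side equals $h(X)+h(Y)$. ∎

### D.2 Proof of Theorem 8: Cramér transform

Let $\pi$ be the law of $X$, and let $\nu$ be any centered integrable law. Apply Theorem 4 to $\nu$, and let $P_x$ be the conditional law of the second vector given that the first equals $x$. The measure $P_x$ has mean $sx$, and $\int P_x\,d\nu(x)=\nu$. By (5) and the chain rule,

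$$\int\Lambda^*(sx)\,d\nu\le\int D(P_x\|\pi)\,d\nu\le\beta(s)+D(\nu\|\pi).\tag{12}$$

The choice $\nu=\pi$ proves the first claim.

If $\pi$ is symmetric, let $f(x)=\min\{\Lambda^*(sx),M\}$, which is bounded and even. Put $Z=\int e^fd\pi$ and $\nu=e^f\pi/Z$. Then $\nu$ is centered and $D(\nu\|\pi)=\int f\,d\nu-\ln Z$. So (12) gives $\ln Z\le\beta(s)$. Letting $M\to\infty$ proves the second claim.

For a standard Gaussian vector, $\Lambda^*(sX)=s^2|X|^2/2$ and equality holds. The general Gaussian case follows by linear invariance. ∎

### D.3 Proof of Theorem 9: Entropic transport

Translations do not change $\mathrm{OT}_\varepsilon-\mathrm{OT}_0$, so assume both measures are centered. Expanding the square gives

$$\mathrm{OT}_\varepsilon-\mathrm{OT}_0=\inf\big(W-\mathbb E\langle X,Y\rangle+\varepsilon I(X;Y)\big).$$

Let $(X,Y)$ attain $W$. Generate $X'$ from $X$ by Theorem 4, conditionally independently of $Y$. Then $(X',Y)$ is a coupling of $\nu_1$ and $\nu_2$ with

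$$\mathbb E\langle X',Y\rangle=sW,\qquad I(X';Y)\le I(X';X)\le\beta(s).$$

The independent coupling handles $s=0$. This proves the upper bound.

For isotropic Gaussians, (11) shows after rescaling that every coupling with $\mathbb E\langle X,Y\rangle=sW$ and $s\ge0$ has $I(X;Y)\ge\beta(s)$. Couplings with $s<0$ are worse than the independent one. Hence equality holds. ∎

### D.4 Proof of Corollary 10: Mirror descent

Apply Theorem 1 to $K=\{g:\|g\|_*\le G\}$ with $c=0$ and $\omega=\lceil\sqrt d\,\rceil$. Use fresh encoder randomness in each step. The compressed subgradients are conditionally unbiased and have dual norm at most $\sqrt{1+\omega}\,G$. So $(1+\omega)N_0$ steps reach accuracy $\varepsilon$.

Since $b(\omega)\le\frac d{2\omega\ln2}$, the expected total number of bits is at most

$$(1+\omega)N_0\Big(\frac d{2\omega\ln2}+O(\log d)\Big)=N_0\Big(\frac d{2\ln2}+O(\sqrt d\,\log d)\Big).\qquad∎$$
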